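\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\mubf}{\bm{\mu}}
\newcommand{\Sigmabf}{\bm{\Sigma}}
\newcommand{\ghat}{\widehat{g}_{n,h,a}}
\newcommand{\etahat}{\widehat{\eta}_{k,n,h,a}}

\title{A short proof of the bias and variance expansions for Liebscher's
estimator of an elliptical distribution generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elliptical density is determined by a center, a scatter matrix and a
function of one variable, its generator. Ryan and Derumigny (2024) obtained
the asymptotic bias and variance of Liebscher's kernel estimator of this
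function. We give a short, self-contained proof of their theorem. It uses the
volume of an ellipsoid and a single Taylor expansion, which gives the bias and
the variance together. The smoothness assumption is weakened and both
remainders are sharpened. The same argument applies to the estimation of
derivatives.
\end{abstract}

\noindent\textbf{Keywords:} elliptical distribution, kernel smoothing, mean
square error.

\section{Introduction}
\label{sec:intro}

Elliptical distributions extend the Gaussian family by keeping its ellipsoidal
contours and leaving the radial profile free. Let $d\geq1$, $\mubf\in\Rb^d$,
and let $\Sigmabf$ be a positive definite $d\times d$ matrix. The law
$\mathcal{E}(\mubf,\Sigmabf,g)$ with generator $g:\Rb_+\to\Rb_+$ has density
\begin{equation}\label{eq:density}
  f_\X(\x)=|\Sigmabf|^{-1/2}g\big(q(\x)\big),
  \qquad q(\x):=(\x-\mubf)^\top\Sigmabf^{-1}(\x-\mubf).
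\end{equation}
When $\mubf$ and $\Sigmabf$ are known, as they are throughout this note, only
the univariate function $g$ has to be estimated.

Kernel estimation of $g$ goes back to Stute and Werner \cite{SW}.
Liebscher \cite{L} transformed the data before smoothing, in order to improve
the behavior near the center. A sieve method is developed in \cite{BL}, and
generators of elliptical copulas are treated in \cite{DF}. We study
Liebscher's estimator in the form used by Ryan and Derumigny \cite{RD}:
\begin{equation}\label{eq:estimator}
  \ghat(\xi):=\frac{\psi_a'(\xi)}{nhs_d\,\xi^{(d-2)/2}}\sum_{i=1}^n
  \left[K\!\left(\frac{\psi_a(\xi)-\psi_a(\xi_i)}{h}\right)
       +K\!\left(\frac{\psi_a(\xi)+\psi_a(\xi_i)}{h}\right)\right],
\end{equation}
where
\begin{itemize}
\item $\xi_i:=q(\X_i)$, and $\X_1,\dots,\X_n$ are independent with density
  \eqref{eq:density};
\item $h>0$ and $a>0$ are the tuning parameters, and
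  $\psi_a(\xi):=(a^{d/2}+\xi^{d/2})^{2/d}-a$;
\item $K$ is even and square-integrable, vanishes outside some interval
  $[-R,R]$, and satisfies $\int K=1$;
\item $s_d:=\pi^{d/2}/\Gamma(d/2)$, so that the unit ball of $\Rb^d$ has
  volume $2s_d/d$.
\end{itemize}

The main theorem of \cite{RD} gives the leading terms of the bias and of the
variance of \eqref{eq:estimator}. Its proof makes three successive changes of
variables, one of which is the passage to spherical coordinates of \cite{SW}.
The bias is then expanded by the Taylor--Lagrange formula. For the variance,
the squared estimator is split into seven families of terms. Both parts appeal
to Bochner's lemma.

A shorter proof can be assembled from the literature, and it is the simplest
one we know of. It starts from the density of $\psi_a(\xi_1)$, for which
\cite{RD} refers to \cite[p.~207]{L}, and continues with the univariate
calculations of Rosenblatt \cite{Ro} and Parzen \cite{P}. Written in full, it
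still needs the radial integration formula, the changes of variables for
$\psi_a$ and for the bandwidth, and separate treatments of the mean and of the
second moment.

We shorten both halves of that argument. First, we read the law of the
argument of the kernel directly from the volume of an ellipsoid, which replaces
the spherical coordinates and the subsequent substitutions. Second, $K^2$ is
even, integrable and compactly supported, just as $K$ is. One expansion
therefore covers both moments, and no limit theorem for integrals is needed.

The ingredients are classical, and we claim only their arrangement. The
reduction to a univariate density is the idea of \cite{SW,L}. Obtaining a
density from the volumes of level sets is Cavalieri's principle; see \cite{T}
for a statistical use. Taylor expansion of the moments of a kernel estimator is
standard, see e.g.\ \cite[Section~3.3]{Si}.

The theorem is stated in Section~\ref{sec:MSE} and its complete proof is
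Appendix~\ref{app:thm}. Section~\ref{sec:ext} discusses derivatives and the
limits of the method.

\bigskip\noindent\textbf{Notations.}
The map $\psi_a$ is an increasing bijection of $[0,\infty)$, smooth with a
positive derivative on $(0,\infty)$. As in \cite{RD}, we define $\rho_a$ on
$(0,\infty)$ by
\begin{equation}\label{eq:rho}
  \rho_a\big(\psi_a(r)\big):=\frac{r^{(d-2)/2}\,g(r)}{\psi_a'(r)},\qquad r>0.
\end{equation}
For the point $\xi>0$ at which $g$ is estimated, we write
\[
  t:=\psi_a(\xi)>0,\qquad c:=\frac{\psi_a'(\xi)}{\xi^{(d-2)/2}},
  \qquad\text{so that}\qquad g(\xi)=c\,\rho_a(t).
\]

\section{MSE of Liebscher's estimator}
\label{sec:MSE}

The following theorem is proved in Appendix~\ref{app:thm}.

\begin{thm}\label{thm:main}
Let $a,\xi>0$, and suppose that $\rho_a$ is three times differentiable at the
point $\psi_a(\xi)$. As $h\to0$, uniformly in $n\geq1$,
\begin{align}
  \Eb\big[\ghat(\xi)\big]-g(\xi)
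  &=h^2\,\frac{\psi_a'(\xi)\,\rho_a''(\psi_a(\xi))}{2\,\xi^{(d-2)/2}}
    \int_\Rb K(w)w^2\,dw+o(h^3),\label{eq:bias}\\
  \Var\big[\ghat(\xi)\big]
  &=\frac{\psi_a'(\xi)\,g(\xi)\,\|K\|_2^2}{nhs_d\,\xi^{(d-2)/2}}
    -\frac{g(\xi)^2}{n}+O\!\left(\frac hn\right).\label{eq:var}
\end{align}
\end{thm}

This contains \cite[Theorem~2.1]{RD}. There, $\rho_a$ is assumed to be of class
$C^3$ near $\psi_a(\xi)$, and the same leading terms are obtained with
remainders $O(h^3)$ and $o((nh)^{-1})$. The last two terms of \eqref{eq:var}
are $O(1/n)$, hence $o((nh)^{-1})$. The term $-g(\xi)^2/n$ is the analogue of a
familiar one in density estimation, see e.g.\ \cite[Chapter~6]{Sc}.

The kernel may be signed, discontinuous or unbounded, and the normalization
$K(0)=1$ of \cite{RD} is not used. Square-integrability of $K$ is implicit in
\cite{RD}, since $\|K\|_2^2$ appears in the statement. Nothing is required of
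the generator away from $\xi$, and $g(\xi)=0$ is allowed.

Write the leading terms of \eqref{eq:bias} and \eqref{eq:var} as $Bh^2$ and
$D/(nh)$. The mean square error is then
\[
  \Eb\big[(\ghat(\xi)-g(\xi))^2\big]=B^2h^4+\frac{D}{nh}+o(h^5)+O(1/n).
\]
If $B\neq0$ and $D>0$, the sum of the first two terms is smallest at
$h=\big(D/(4B^2n)\big)^{1/5}$.

\section{Extensions and open problems}
\label{sec:ext}

\subsection{Estimation of derivatives}

Let $0\leq k<m$ be integers. Let $K_k$ be a square-integrable kernel with
compact support, whose moments $\mu_j:=\int K_k(w)w^j\,dw$ satisfy
$\mu_k=(-1)^kk!$ and $\mu_j=0$ for every other $0\leq j<m$. The derivatives of
$g$ are estimated in \cite[Section~3]{RD} by means of
\[
  \etahat(\xi):=\frac{1}{nh^{k+1}s_d}\sum_{i=1}^n
  \left[K_k\!\left(\frac{t-\psi_a(\xi_i)}{h}\right)
       +K_k\!\left(\frac{t+\psi_a(\xi_i)}{h}\right)\right].
\]
The next result is proved in Appendix~\ref{app:prop}.

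\begin{prop}\label{prop:deriv}
Suppose that $\rho_a$ is $m+1$ times differentiable at $t$. As $h\to0$,
uniformly in $n\geq1$,
\begin{align*}
  \Eb\big[\etahat(\xi)\big]
  &=\rho_a^{(k)}(t)+(-1)^m\mu_m\frac{h^{m-k}}{m!}\rho_a^{(m)}(t)
    +O(h^{m-k+1}),\\
  \Var\big[\etahat(\xi)\big]
  &=\frac{\rho_a(t)\,\|K_k\|_2^2+O(h)}{nh^{2k+1}s_d}.
\end{align*}
\end{prop}

This corrects two constants in \cite[Proposition~3.1]{RD}, where the sign
$(-1)^m$ is absent and the variance has $g(\xi)$ in place of $\rho_a(t)$. For
$k=0$ and $K_0=K$ we have $\ghat=c\,\widehat{\eta}_{0,n,h,a}$, and the constant
above agrees with \eqref{eq:var}.

\subsection{Unknown center and scatter matrix}

If $\mubf$ and $\Sigmabf$ are estimated from the same sample, the terms of
\eqref{eq:estimator} are no longer independent, and the estimated ellipsoids
are not level sets of $f_\X$. Our proof uses both properties. This case is left
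open in \cite[Section~6.1]{RD}, and we do not settle it.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

Set $T(\x):=\big(\psi_a(q(\x))-t\big)/h$ and $W_i:=T(\X_i)$, and take $h<t/R$.
The second kernel in \eqref{eq:estimator} has argument at least $t/h>R$, so it
vanishes. Since $K$ is even, $\ghat(\xi)$ is the average of the i.i.d.\
variables
\[
  Z_i:=\frac{c}{s_dh}\,K(W_i),\qquad i=1,\dots,n.
\]

\medskip\noindent\textbf{Step 1. The density of $W_1$.}
For $w\geq-t/h$, put $r=r(w):=\psi_a^{-1}(t+hw)$. The set $\{T\leq w\}$ is the
ellipsoid $\{q\leq r\}$, whose volume is
\[
  V(w)=|\Sigmabf|^{1/2}\,\frac{2s_d}{d}\,r^{d/2}.
\]
This function is continuous, vanishes at $-t/h$ and is $C^1$ beyond that point.
Hence $T$ maps Lebesgue measure to $V'(w)\,dw$ on $(-t/h,\infty)$. On the set
$\{T=w\}$, the density $f_\X$ takes the constant value
$|\Sigmabf|^{-1/2}g(r)$. As $r'(w)=h/\psi_a'(r)$, it follows from
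\eqref{eq:rho} that $W_1$ has density
\begin{equation}\label{eq:lawW}
  |\Sigmabf|^{-1/2}g(r)\,V'(w)
  =s_dh\,\frac{r^{(d-2)/2}g(r)}{\psi_a'(r)}
  =s_dh\,\rho_a(t+hw),\qquad w>-t/h.
\end{equation}

\medskip\noindent\textbf{Step 2. One expansion for both moments.}
By Taylor's formula with Peano remainder,
$\rho_a(t+hw)=\sum_{l=0}^3\rho_a^{(l)}(t)(hw)^l/l!+o(h^3)$, uniformly in
$|w|\leq R$. For $j\in\{1,2\}$, the function $K^j$ is integrable, even, and
zero outside $[-R,R]$. The odd powers of $w$ therefore integrate to zero
against it, and \eqref{eq:lawW} gives
\begin{align*}
  \Eb\big[Z_1^j\big]
  &=\frac{c^j}{(s_dh)^{j-1}}\int_{-R}^RK(w)^j\rho_a(t+hw)\,dw\\
  &=\frac{c^j}{(s_dh)^{j-1}}\left(\rho_a(t)\int K^j
    +\frac{h^2}{2}\rho_a''(t)\int K(w)^jw^2\,dw+o(h^3)\right).
\end{align*}
Recall that $c\rho_a(t)=g(\xi)$ and $\int K=1$. The case $j=1$ is then
\eqref{eq:bias}. Together with the case $j=2$, it gives
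\[
  n\Var\big[\ghat(\xi)\big]=\Eb\big[Z_1^2\big]-\Eb[Z_1]^2
  =\frac{c\,g(\xi)\,\|K\|_2^2}{s_dh}-g(\xi)^2+O(h),
\]
which is \eqref{eq:var}. The law of $Z_1$ depends on $n$ only through $h$, so
the remainders are uniform in $n$. \qed

\section{Proof of Proposition~\ref{prop:deriv}}
\label{app:prop}

For small $h$ the second kernel vanishes as above, so $\etahat(\xi)$ is the
average of the i.i.d.\ variables $U_i:=K_k(-W_i)/(s_dh^{k+1})$. By
\eqref{eq:lawW},
\[
  \Eb[U_1]=\frac1{h^k}\int K_k(w)\rho_a(t-hw)\,dw,\qquad
  \Eb\big[U_1^2\big]=\frac1{s_dh^{2k+1}}\int K_k(w)^2\rho_a(t-hw)\,dw.
\]
Uniformly on the support of $K_k$, we have
$\rho_a(t-hw)=\sum_{l=0}^m\rho_a^{(l)}(t)(-hw)^l/l!+O(h^{m+1})$. In the first
integral only the terms $l=k$ and $l=m$ of the sum remain, which gives the
mean. The second integral equals $\rho_a(t)\|K_k\|_2^2+O(h)$. Since
$\Eb[U_1]^2=O(1)$, the variance $\Var[U_1]/n$ has the stated form. \qed

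\end{document}
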